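# EXACT AVERAGE-CASE RATES OF PARALLEL METHODS FOR THE COMMON SOLUTION OF UNCONSTRAINED AFFINE VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast any method can approach the common solution of $N\ge2$ unconstrained affine variational inequalities in $\mathbb R^d$, when the linear parts are independent Gaussian skew-symmetric matrices and the solution is a random unit vector. If at most $p$ operators are evaluated in each round, the least squared error after $2k$ rounds tends to $1/D_k$ as $d\to\infty$, where $D_k=1+\sum_{i=1}^N D_{k-\lceil i/p\rceil}$ and $D_k=0$ for $k<0$. For $N=2$ and $p=1$ the rate is the golden ratio. The lower bound covers adaptive, randomized and nonlinear methods, and its exponent is sharp as long as the number of evaluations is $o(d)$. An inertial method attains it. For a fixed number of evaluations and $d\to\infty$, we also find the optimal error for independently rotated monotone matrices with nondegenerate limit laws. When all operators are available in every round, this error decays geometrically if and only if the limiting relative ranks add up to more than one.

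**2020 Mathematics Subject Classification:** 47H05, 47J25, 60B20, 68Q17.

**Keywords:** Common solution, variational inequality, parallel inertial method, average-case lower bound.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $A_1,\dots,A_N:H\to H$ be monotone and Lipschitz continuous. The *common solution problem* [4] asks for $x^*\in C$ with
$$\langle A_ix^*,x-x^*\rangle\ge0,\qquad \forall x\in C,\quad i=1,\dots,N.$$

For one operator, the classical tools are the extragradient method of Korpelevich [10] and its half-space version by Censor, Gibali and Reich [3]. In 2020, Suantai et al. [16] studied a parallel version for several operators. In 2026, Promkam, Kheawborisut and Khuangsatung [13] combined it with the inertial scheme of Shehu, Iyiola and Reich [14]. When $C=H$, their method reads
$$\begin{cases}w_n=x_n+\theta_n(x_n-x_{n-1}),\qquad y_n^i=w_n-\lambda_n^iA_iw_n,\\ u_n^i=\beta_nw_n+(1-\beta_n)(w_n-\lambda_n^iA_iy_n^i),\\ x_{n+1}=(1-\alpha_n)x_n+\alpha_n\sum_{i=1}^Na_iu_n^i.\end{cases}\tag{1.1}$$
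Here $\theta_n\in[0,1]$, $\alpha_n\in(0,\frac12)$, $\beta_n\in(0,1)$, the $a_i$ are convex weights, and the steps $\lambda_n^i$ are self-adaptive and nonincreasing. Under further conditions on these parameters they proved weak convergence, and strong convergence for strongly monotone operators. They gave no rate. Most of their experiments use affine operators with a planted common zero.

It is natural to ask how much a method can gain from having several operators, and how much of that gain requires parallel evaluation. A worst-case analysis shows no gain, because the operators may coincide. We therefore study random problems.

In 2020, Pedregosa and Scieur [12] found the best polynomial iteration for a random quadratic function. In 2021, Domingo-Enrich, Pedregosa and Scieur [8] did the same for bilinear games and normal matrices. These are the closest earlier results. They concern one operator and a restricted class of methods. Lower bounds for arbitrary adaptive methods on random matrices appear in [2, 6, 11, 15]. We use their conditioning techniques, but those works give orders of magnitude and treat other problems.

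Our main model has $C=H=\mathbb R^d$ and $A_ix=M_i(x-x^*)$, with independent Gaussian skew-symmetric matrices $M_i$ and a uniformly random unit vector $x^*$. Fix $N\ge2$ and $1\le p\le N$, and define
$$D_k=0\quad(k<0),\qquad D_k=1+\sum_{i=1}^ND_{k-\lceil i/p\rceil}\quad(k\ge0).\tag{1.2}$$
Our contributions are as follows.

1. For fixed $k$ and $d\to\infty$, the optimal squared error after $2k$ rounds, with at most $p$ operators per round and $o(d)$ evaluations in total, is $1/D_k$. The bounds behind this statement hold in finite dimension, and they give the exact exponent for growing $k$ as well (Theorems 3.4 and 3.6).
2. For $p=N$ the optimal squared error has order $N^{-k}$. With equal weights, initial steps at most $\frac12$ and $N\ge10^4$, the squared error of (1.1) stays above $(4/9)^k$ with high probability while $Nk/d$ is small (Theorem 3.8).
3. For independently rotated monotone matrices with nondegenerate limit laws, and a fixed number of evaluations, the optimal limiting error is the reciprocal of a weighted count of the subsequences of the evaluation schedule (Theorem 3.10).

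Section 2 describes the class of methods and collects the tools. Section 3 contains the algorithm and the theorems. Section 4 gives examples, and Section 5 concludes.

## 2. Preliminaries

From now on $C=H=\mathbb R^d$, $A_ix=M_i(x-x^*)$ and $\|x^*\|=1$. We write $P_V$ for the orthogonal projection onto $V$, and $\operatorname{tr}$ for the trace divided by $d$. A *Gaussian skew matrix* is a skew-symmetric matrix whose entries above the diagonal are independent $\mathcal N(0,1/d)$ variables.

**Definition 2.1.** An *$(n,p,q)$-method* works in $n$ rounds. In round $t$ it chooses a set $I_t\subset\{1,\dots,N\}$ with $|I_t|\le p$ and finitely many pairs $(i,x)$ with $i\in I_t$. It then receives the answers $A_ix$. It makes at most $q$ evaluations in total and finally returns a point $\hat x$. Every choice is a Borel function of the answers from earlier rounds and of an independent random seed. The sequence $(I_1,\dots,I_n)$ is its *schedule*.

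We condition on the seed throughout. List the vectors of a run in this order: the points of round 1, the answers of round 1, the points of round 2, and so on. The last entry is $\hat x$, which counts as a point.

At any place in the list, $V$ denotes the span of the preceding entries, and $W=V+\mathbb Rx^*$. Let $V_t$ and $W_t$ be these spaces after the points of round $t+1$ have been listed, with $V_n$ and $W_n$ taken at the end. The *new direction* of a point $x\notin V$ is $P_{V^\perp}x/\|P_{V^\perp}x\|$.

The *input* of an evaluation $A_ix$ is $x-x^*$, so the inputs of round $t$ lie in $W_{t-1}$. An evaluation is *effective* if its input is outside the span of the earlier inputs of the same operator. Otherwise its answer already belongs to $V$. To an effective evaluation of $A_i$ we attach two vectors:

- $u$, the unit vector obtained by orthogonalizing its input against the earlier inputs of $A_i$;
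- $g$, the component of $M_iu$ orthogonal to those earlier inputs.

Listing its answer replaces $W$ by $W+\mathbb Rg$.

The next two lemmas are standard; compare [6, 11] and [15].

**Lemma 2.2.** *Let $M_i=OM_i^\circ O^T$ and $x^*=Ox^\circ$, where $(M^\circ,x^\circ)$ is fixed and $O$ is a Haar orthogonal matrix. Let $v$ be a new direction. Given the preceding entries and their images under $O^T$, the vector $O^Tv$ is uniform on the unit sphere of $(O^TV)^\perp$.*

*Proof.* We claim that, given this information, $O$ is uniform among the orthogonal matrices with the prescribed restriction $O^T|_V$. Listing a point reveals the image under $O^T$ of a vector already determined. Listing an answer $OM_i^\circ(O^Tx-x^\circ)$ reveals the image under $O$ of a vector already determined. Both operations preserve the claim, and the lemma follows. □

Both of our random models are invariant under simultaneous rotation. They therefore have the form in Lemma 2.2 after conditioning on a copy $(M^\circ,x^\circ)$ of the problem that is independent of $O$.

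**Lemma 2.3.** *Let $M_1,\dots,M_N$ be independent Gaussian skew matrices, independent of $x^*$. Given $x^*$ and the preceding answers, the vector $g$ of an effective evaluation of $A_i$ has law $\mathcal N(0,\Pi/d)$. Here $\Pi$ projects onto the orthogonal complement of the inputs of $A_i$, including the present one.*

*Proof.* Compress each $M_j$ to the orthogonal complement of its earlier inputs. We claim that these compressions are conditionally independent Gaussian skew matrices. In an orthonormal basis beginning with $u$, the vector $g$ is the first column of the $i$th compression. The answer reveals exactly this column, which is independent of the remaining block. This proves the claim by induction, and with it the lemma. □

We shall also use asymptotic freeness.

**Lemma 2.4.** ([7, Section 5]) *Let $M_i=O_iB_iO_i^T$, where the $O_i$ are independent Haar orthogonal matrices. Suppose that the $B_i$ are deterministic, their norms are bounded in $d$, and the normalized trace of each word in $B_i,B_i^T$ converges. Let $Z_j$ be a fixed polynomial in $M_{i_j},M_{i_j}^T$ with $\operatorname{tr}Z_j\to0$, where $i_j\ne i_{j+1}$. Then $\operatorname{tr}(Z_1\cdots Z_m)\to0$ in probability.*

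Joint convergence of the different $B_i$ need not be assumed, since one may pass to subsequences.

For a schedule, let $l_i(t)$ and $s_i(t)$ be the last and the second last of the rounds $1,\dots,t$ that contain $i$. A round that does not exist is given the value $0$.

The *cyclic schedule* cuts the sequence $1,\dots,N,1,\dots,N,\dots$ into consecutive blocks of length $p$. Its last $N$ terms are always distinct, so for this schedule (1.2) says
$$D_k=1+\sum_{i=1}^ND_{l_i(k)-1},\qquad k\ge0.\tag{2.1}$$

For $p=1$, part (i) below is the known fact that a cyclic word has the largest number of distinct subsequences [5, 9].

**Lemma 2.5.** *Consider any schedule with $|I_t|\le p$. Let $b_{-1}=0$, $b_t\ge0$ and $0<\gamma\le1$.*

(i) *If $b_t\le1+\sum_ib_{l_i(t)-1}$ for $0\le t\le k$, then $b_k\le D_k$.*

(ii) *If $\gamma b_t\le1+\sum_ib_{s_i(t)-1}$ for $0\le t\le2k$, then $b_{2k}\le\gamma^{-k-1}D_k$.*

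*Proof.* The increments $\Delta_k=D_k-D_{k-1}$ vanish for $k<0$ and satisfy $\Delta_0=1$. For $k\ge1$ we have $\Delta_k=\sum_i\Delta_{k-\lceil i/p\rceil}\ge\Delta_{k-1}$. Thus $D$ is nondecreasing and convex on $\mathbb Z$.

(i) The $j$th largest of the nonzero numbers $l_i(t)$ is at most $t+1-\lceil j/p\rceil$. Induction and (1.2) give the claim.

(ii) Put $\bar D_{2j}=D_j$ and $\bar D_{2j+1}=(D_j+D_{j+1})/2$ for $j\in\mathbb Z$. The increments $\delta_t=\bar D_t-\bar D_{t-1}$ are nonnegative and nondecreasing, and
$$\bar D_t=1+\sum_i\bar D_{t-2\lceil i/p\rceil},\qquad t\ge0.$$

Fix $t$, and let $n_h$ count the indices that occur at least twice in the last $h$ rounds up to $t$. Then $n_0=n_1=0$. An index counted by $n_{2j+1}$ occurs at least once in the last $2j$ rounds, and one counted by $n_{2j}$ occurs there at least twice. With $m_j=\min\{N,jp\}$, this gives
$$n_{2j}\le m_j,\qquad n_{2j}+n_{2j+1}\le2m_j.$$
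Since $\delta_{t-2j}\ge\delta_{t-2j-1}\ge0$, we obtain
$$\sum_{i:\,s_i(t)>0}\bar D_{s_i(t)-1}=\sum_{h\ge2}n_h\delta_{t-h}\le\sum_{j\ge1}m_j(\delta_{t-2j}+\delta_{t-2j-1})=\bar D_t-1.$$
If $s_i(t)>0$, then $s_i(t)-1\le t-2$. Induction now yields $b_t\le\gamma^{-\lfloor t/2\rfloor-1}\bar D_t$. □

Finally, let $\tau=\tau(N,p)>1$ be the root of
$$\sum_{i=1}^N\tau^{-\lceil i/p\rceil}=1.$$
The sequence $D_k+1/(N-1)$ satisfies the homogeneous form of (1.2) with positive initial values. Hence
$$D_k\asymp\tau^k\qquad(k\ge0),\tag{2.2}$$
with constants depending only on $N$.

## 3. Main result

We first treat the Gaussian model and then turn to general monotone matrices.

**Assumption 3.1.** We have $N\ge2$. The matrices $M_1,\dots,M_N$ are Gaussian skew matrices, $x^*$ is uniform on the unit sphere, and all of these are independent.

These operators are monotone and Lipschitz continuous, and none is strongly monotone. For $d\ge2$, the point $x^*$ is almost surely their only common solution.

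**Algorithm 1** (Cyclic inertial method with $p$ processors).

**Initialization:** Put $x_{-1}=x_0=0$, and let $(I_k)$ be the cyclic schedule.

**Iterative steps:** For $k=1,2,\dots$, proceed as follows.

**Step 1.** For $i\in I_k$, put $j_i=l_i(k-1)-1$ and $y_k^i=x_{k-1}-A_ix_{k-1}$.

**Step 2.** Compute
$$x_k=x_{k-1}+\sum_{i\in I_k}\frac{D_{j_i}}{D_k}(x_{k-1}-x_{j_i})+\frac{D_{k-1}}{D_k}\sum_{i\in I_k}(A_ix_{k-1}-A_iy_k^i).$$

**Remark 3.2.** Each iteration takes two rounds, as in (1.1), so $k$ iterations form a $(2k,p,2pk)$-method. Each operator has its own inertial term, namely the displacement since that operator was last used. For $p=N$, Algorithm 1 is the Marchenko–Pastur method of [12] applied to $\sum_i\|A_ix\|^2$; the reduction to a squared residual is also used in [8]. In that case our contribution is its optimality among all methods, including for growing $k$.

For an effective evaluation, put $f=P_{W^\perp}g/\|P_{W^\perp}g\|$, with $W$ taken just before the answer. The vectors $f$ are orthonormal and orthogonal to $x^*$. Let $U_i$, $G_i$ and $F_i$ be the matrices whose columns are the vectors $u$, $g$ and $f$ belonging to $A_i$, in chronological order.

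For these columns, skew-symmetry gives $\langle u_b,M_iu_a\rangle=-\langle g_b,u_a\rangle$ when $b<a$. Also $\langle g_b,u_a\rangle=0$ when $b\ge a$. Therefore
$$M_iU_i=G_i-U_iG_i^TU_i.\tag{3.1}$$
The same identity holds for every initial segment of the columns.

For a new direction $v$, let $\zeta$ be the cosine of the angle between $v$ and $P_{V^\perp}x^*$. Put $\zeta=0$ if the latter vector vanishes.

**Lemma 3.3.** *There is an absolute constant $c>0$ with the following property. Let Assumption 3.1 hold, $0<\varepsilon\le1$ and $1\le q\le c\varepsilon^2d$. For each $(n,p,q)$-method, with probability at least $1-e^{-c\varepsilon^2d}$,*
$$x^*\notin V_n,\qquad \sum\zeta^2\le\varepsilon^2,\qquad \|G_i-F_i\|\le\varepsilon\quad(1\le i\le N).\tag{3.2}$$

*Proof.* For small $c$ we have $\dim W_n\le2q+2\le\varepsilon d/4$. By Lemma 2.3, almost surely every effective answer lies outside the current $W$, so $f$ is well defined. By Lemma 2.2, almost surely every $|\zeta|<1$. Thus $x^*$ never enters $V$.

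By Lemma 2.2, each $\zeta$ is conditionally distributed as one coordinate of a uniform unit vector in some dimension $m\ge d/2$. Its even moments are at most those of $\mathcal N(0,1/m)$. Hence the conditional mean of $e^{d\zeta^2/8}$ is at most $\sqrt2$, and
$$\mathbb P\Big(\sum\zeta^2>\varepsilon^2\Big)\le2^{(q+1)/2}e^{-\varepsilon^2d/8}.$$

Next write
$$g-f=P_Wg+(\|P_{W^\perp}g\|-1)f.$$
Orthonormalize $x^*$ and the entries of the list, in order. Let $Z$ be the $(2q+2)\times q$ matrix whose columns are the coordinates of the successive vectors $P_Wg$ in this basis, padded with zeros. By Lemma 2.3, each column is conditionally centered Gaussian with covariance at most $I/d$.

For fixed unit vectors $a,b$, it follows that $\mathbb Ee^{s\,a^TZb}\le e^{s^2/(2d)}$ for all real $s$. The unit sphere of $\mathbb R^m$ has a $\frac14$-net with at most $9^m$ points, and $\|Z\|$ is at most twice the maximum of $a^TZb$ over two such nets. Hence
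$$\mathbb P(\|Z\|>\varepsilon/2)\le9^{3q+2}e^{-\varepsilon^2d/32}.$$

Finally, $\sqrt d\,\|P_{W^\perp}g\|$ has conditional law $\chi_m$, where $(1-\varepsilon/4)d\le m\le d$. We use the standard bound $\mathbb P(|\chi_m-\sqrt m|>s)\le2e^{-s^2/2}$. Except with probability $2qe^{-\varepsilon^2d/32}$, every $\|P_{W^\perp}g\|$ is then within $\varepsilon/2$ of $1$.

Since the vectors $f$ are orthonormal, the last two estimates give $\|G_i-F_i\|\le\varepsilon$ for all $i$. For small $c$, the three failure probabilities add up to at most $e^{-c\varepsilon^2d}$. □

From now on, $c$ denotes this constant.

**Theorem 3.4.** *Let Assumption 3.1 hold, $0<\varepsilon<1/(9N)$ and $1\le q\le c\varepsilon^2d$. For each $(2k,p,q)$-method, with probability at least $1-e^{-c\varepsilon^2d}$,*
$$\|\hat x-x^*\|^2\ge\frac{(1-9N\varepsilon)^{k+1}}{D_k}.$$

*Proof.* Assume (3.2). Let $r\in W_{2k}$ be the vector with $r\perp V_{2k}$ and $\langle r,x^*\rangle=1$. At every place in the list,
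$$\|P_Wr\|^2=\operatorname{dist}(x^*,V)^{-2}.$$
Put $b_t=\|P_{W_t}r\|^2$ and $b_{-1}=0$. This sequence is nondecreasing. Since $\hat x\in V_{2k}$, we have $\|\hat x-x^*\|^2\ge1/b_{2k}$.

The quantity $\|P_Wr\|^2$ starts at $1$. An effective answer increases it by $\langle r,f\rangle^2$. A new direction multiplies $\operatorname{dist}(x^*,V)^2$ by $1-\zeta^2$, and so increases $\|P_Wr\|^2$ by $\zeta^2$ times its new value. Let the subscript $t$ select the columns from rounds $1,\dots,t$. Then
$$b_t\le1+\sum_i\|F_{i,t}^Tr\|^2+\varepsilon^2b_t.\tag{3.3}$$

Fix $i$ and $t$, and write $U,G,F$ for $U_{i,t},G_{i,t},F_{i,t}$. The columns of $M_iU$ are combinations of answers, so they are orthogonal to $r$. By (3.1),
$$G^Tr=U^TGU^Tr.$$
All columns of $U$, $G$ and $F$ lie in $W_t$. Replacing $G$ by $F$ on both sides therefore gives
$$\|F^Tr\|\le\|U^TFU^Tr\|+2\varepsilon\sqrt{b_t}.$$

The columns of $F$ from round $l_i(t)$ are orthogonal to $W_{l_i(t)-1}$, which contains every column of $U$. They contribute nothing to $U^TFU^Tr$. The other columns come from rounds at most $s_i(t)$, so the corresponding vectors $u$ lie in $W_{s_i(t)-1}$. There are no such columns if $s_i(t)=0$. In all cases,
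$$\|F_{i,t}^Tr\|\le\sqrt{b_{s_i(t)-1}}+2\varepsilon\sqrt{b_t}.$$

Squaring gives $\|F_{i,t}^Tr\|^2\le b_{s_i(t)-1}+8\varepsilon b_t$. Substitution into (3.3) yields
$$(1-9N\varepsilon)b_t\le1+\sum_ib_{s_i(t)-1}.$$
Apply Lemma 2.5(ii) to the schedule that the method actually used. □

For the matching upper bound, we compare the matrices with Voiculescu's model of a free semicircular family by isometries [17].

**Lemma 3.5.** *Suppose that (3.2) holds. There are isometries $S_1,\dots,S_N$ of $\mathbb R^d\oplus\ell_2$ whose ranges are orthogonal to each other and to $x^*$, with the following property. If $v$ and $M_iv$ both lie in the span of the inputs of $A_i$, then*
$$\|M_iv-(S_i-S_i^*)v\|\le2\varepsilon\|v\|,\tag{3.4}$$
$$\|(I+M_i^2)v-(S_i^2+S_i^{*2}-S_iS_i^*)v\|\le12\varepsilon\|v\|.\tag{3.5}$$

*Proof.* Split $\ell_2$ into $N$ orthogonal infinite-dimensional subspaces. Define $S_iU_i=F_i$, and let $S_i$ map the orthogonal complement of $\operatorname{ran}U_i$ isometrically into the $i$th subspace. The ranges are as required, and $S_i^*v=U_iF_i^Tv$ for $v\in\mathbb R^d$.

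By (3.1) and (3.2), inequality (3.4) holds on all of $\operatorname{ran}U_i$. Applying it to $v$ and to $M_iv$ gives
$$\|M_i^2v-(S_i-S_i^*)^2v\|\le2\varepsilon\|M_iv\|+4\varepsilon\|v\|\le12\varepsilon\|v\|.$$
Since $S_i^*S_i=I$, this is (3.5). □

**Theorem 3.6.** *Let Assumption 3.1 hold, $0<\varepsilon\le1$, $k\ge1$ and $2pk\le c\varepsilon^2d$. With probability at least $1-e^{-c\varepsilon^2d}$, Algorithm 1 satisfies*
$$\|x_k-x^*\|^2\le\frac{\exp(C_Nk\sqrt\varepsilon)}{D_k},$$
*where $C_N$ depends only on $N$.*

*Proof.* Assume (3.2) for the first $k$ iterations. In this proof, $I_j$ and $l_i(j)$ refer to iterations. Put $R_j=D_j(x_j-x^*)$, so that $R_{-1}=0$ and $R_0=-x^*$. By (2.1),
$$D_j-D_{j-1}=\sum_{i\in I_j}(D_{j-1}-D_{l_i(j-1)-1}).$$
Also $A_ix_{j-1}-A_iy_j^i=M_i^2(x_{j-1}-x^*)$. Step 2 therefore becomes
$$R_j=R_{j-1}+\sum_{i\in I_j}\big[(I+M_i^2)R_{j-1}-R_{l_i(j-1)-1}\big].$$

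For $i\in I_j$, the span of the two inputs of $A_i$ in iteration $j$ contains $R_{j-1}$ and $M_iR_{j-1}$. By (3.5),
$$R_j=R_{j-1}+\sum_{i\in I_j}\big[(S_i^2+S_i^{*2}-S_iS_i^*)R_{j-1}-R_{l_i(j-1)-1}\big]+\xi_j,\tag{3.6}$$
where $\|\xi_j\|\le12p\varepsilon\|R_{j-1}\|$.

Define
$$\Phi_j=R_j-R_0-\sum_{i=1}^NS_i^2R_{l_i(j)-1},\qquad T_J=I+\sum_{i\in J}(S_i^2-S_iS_i^*).$$
Then $\Phi_0=0$. Orthogonality of the ranges gives
$$(S_i^{*2}-S_iS_i^*)(R_j-\Phi_j)=(I-S_i^2)R_{l_i(j)-1}.$$
Using this identity with $j-1$ in (3.6), we obtain
$$\Phi_j=T_{I_j}^*\Phi_{j-1}+\xi_j.\tag{3.7}$$

We next bound products of the operators $T_J$. For each $i\in J$, the operator $T_J$ replaces the component of a vector $v$ in $\operatorname{ran}S_i$ by $S_i^2v$. It leaves the rest of $v$ unchanged. Take any schedule $(J_t)$ with $|J_t|\le p$, a unit vector $v_0$, and $v_t=T_{J_t}v_{t-1}$. With $v_{-1}=0$ and with $l_i$ referring to this schedule,
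$$\|v_t\|^2\le1+\sum_i\|v_{l_i(t)-1}\|^2.$$
By Lemma 2.5(i), any product of $m$ such operators has norm at most $\sqrt{D_m}$. The same holds for their adjoints, so (3.7) gives
$$\|\Phi_j\|\le12p\varepsilon\sum_{m=1}^j\sqrt{D_{j-m}}\,\|R_{m-1}\|.\tag{3.8}$$

Put $\rho_j=\max_{0\le m\le j}\|R_m\|/\sqrt{D_m}$, so that $\rho_j\ge\rho_0=1$. By orthogonality and (2.1),
$$\|R_j-\Phi_j\|^2=1+\sum_i\|R_{l_i(j)-1}\|^2\le\rho_{j-1}^2D_j.$$
By (2.2), the ratio $D_{j-m}D_{m-1}/D_j$ is bounded in terms of $N$. Hence (3.8) implies
$$\rho_j\le\rho_{j-1}+\eta^2\sum_{m<j}\rho_m,$$
where $\eta=\frac12C_N\sqrt\varepsilon$ for a suitable $C_N$.

Since $(e^\eta-1)(1-e^{-\eta})\ge\eta^2$, induction gives $\rho_j\le e^{\eta j}$. The theorem follows from $\|x_k-x^*\|^2\le\rho_k^2/D_k$. □

**Corollary 3.7.** *Let Assumption 3.1 hold with $N$ and $p$ fixed. Let $d\to\infty$, and let $k\ge1$ and $q\ge2pk$ depend on $d$. For any choice of $(2k,p,q)$-methods with outputs $\hat x$, the following hold with probability tending to one.*

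(i) *If $k\to\infty$ and $q=o(d)$, then*
$$\|\hat x-x^*\|^2\ge\tau^{-k-o(k)},\qquad \|x_k-x^*\|^2\le\tau^{-k+o(k)}.$$

(ii) *If $k^4q=o(d)$, then*
$$\|\hat x-x^*\|^2\ge\frac{1-o(1)}{D_k},\qquad \|x_k-x^*\|^2\le\frac{1+o(1)}{D_k}.$$

*Proof.* Apply Theorems 3.4 and 3.6. In (i), take $\varepsilon=(q/d)^{1/4}$ and use (2.2). In (ii), take $\varepsilon=k^{-2}(k^4q/d)^{1/4}$. □

The condition $q=o(d)$ cannot be weakened to $q=O(d)$. Indeed, $2(d+1)$ evaluations determine $A_1$ and $A_2$, and hence $x^*$.

We now compare the optimum with (1.1). Since $\|M_i\|\to2$, the bound $\frac12$ on the steps below corresponds to the usual extragradient range.

**Theorem 3.8.** *There is an absolute constant $c'>0$ with the following property. Let Assumption 3.1 hold, with $N\ge10^4$, $k\ge1$ and $2Nk\le c'd$. Run (1.1) from $x_0=x_1=0$ with $a_i=1/N$ and $0<\lambda_1^i\le\frac12$. Then, with probability at least $1-e^{-c'd}$,*
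$$\|x_{k+1}-x^*\|^2\ge(4/9)^k.$$

*Proof.* Take $\varepsilon=10^{-3}$ and $c'=c\varepsilon^2$, and assume (3.2). Put $e_n=x_n-x^*$ and $v_n=w_n-x^*$. Then
$$\frac1N\sum_iu_n^i-x^*=\sigma_nv_n+\xi_n,$$
where
$$\sigma_n=1-\frac{1-\beta_n}N\sum_i(\lambda_n^i)^2\in\Big[\frac34,1\Big],\qquad \xi_n=\frac{1-\beta_n}N\sum_i\big[(\lambda_n^i)^2(I+M_i^2)-\lambda_n^iM_i\big]v_n.$$

Each of $\sum_it_iS_i$, $\sum_it_iS_i^2$ and $\sum_it_iS_iS_i^*$ has norm at most $(\sum_it_i^2)^{1/2}$. Lemma 3.5 applies to $v_n$ for every $i$, so
$$\|\xi_n\|\le\big(2N^{-1/2}+4\varepsilon\big)\|v_n\|\le\tfrac1{36}\|v_n\|.$$

Suppose that $\|e_n-e_{n-1}\|\le\frac12\|e_n\|$, which is true for $n=1$. Then
$$\|e_{n+1}-e_n\|=\alpha_n\|\sigma_n(v_n-e_n)-(1-\sigma_n)e_n+\xi_n\|\le\frac12\Big(1-\frac{\sigma_n}2+\frac1{24}\Big)\|e_n\|\le\frac13\|e_n\|.$$
Thus $\|e_{n+1}\|\ge\frac23\|e_n\|$ and $\|e_{n+1}-e_n\|\le\frac12\|e_{n+1}\|$. Induction completes the proof. □

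We next allow general monotone linear parts. Here the numbers of rounds and evaluations stay fixed as $d\to\infty$.

**Assumption 3.9.** We have $N\ge2$, and the following hold.

(a) The matrices $M_i=O_iB_iO_i^T$ are as in Lemma 2.4, and each $B_i$ is monotone.

(b) The vector $x^*$ is uniform on the unit sphere and independent of the matrices.

(c) The form $\langle P,Q\rangle_i=\lim_d\operatorname{tr}\big(P(B_i)^TQ(B_i)\big)$ is positive definite on real polynomials.

Let $P_0^i=1,P_1^i,P_2^i,\dots$ be the orthonormal polynomials of this form, and put $\kappa_j^i=P_j^i(0)^2$. If a word $w$ over $\{1,\dots,N\}$ has maximal runs $i_1^{j_1}\cdots i_m^{j_m}$, define
$$\kappa(w)=\kappa_{j_1}^{i_1}\cdots\kappa_{j_m}^{i_m},\qquad \kappa(\emptyset)=1.$$

For a schedule $\sigma=(I_1,\dots,I_n)$, let $\mathcal L(\sigma)$ be the set of words obtained by choosing at most one letter from each $I_t$, in order. A word is counted once, however many choices produce it. Put
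$$D(\sigma)=\sum_{w\in\mathcal L(\sigma)}\kappa(w).$$
This is a value of a noncommutative Christoffel–Darboux kernel; compare [1].

**Theorem 3.10.** *Let Assumption 3.9 hold, fix $n$, and let $d\to\infty$.*

(i) *Fix $q$ and $\eta>0$. For any choice of $(n,p,q)$-methods, $\|\hat x-x^*\|^2\ge(1-\eta)/D(\sigma)$ with probability tending to one, where $\sigma$ is the schedule actually used.*

(ii) *For each schedule $\sigma$ there is a method with that schedule, and with a number of evaluations independent of $d$, such that $\|\hat x-x^*\|^2\to1/D(\sigma)$ in probability.*

*Proof.* For $w=i_1^{j_1}\cdots i_m^{j_m}$, define polynomials in noncommuting variables by
$$X_w=X_{i_m}^{j_m}\cdots X_{i_1}^{j_1},\qquad Q_w=P_{j_m}^{i_m}(X_{i_m})\cdots P_{j_1}^{i_1}(X_{i_1}).$$
The $Q_w$ form the usual basis of a free product [17], and $Q_w(0)^2=\kappa(w)$. The set $\mathcal L(\sigma)$ is closed under deletion of letters. By triangularity, the $X_w$ and the $Q_w$ with $w\in\mathcal L(\sigma)$ span the same space.

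We claim that $\operatorname{tr}\big(Q_w(M)^TQ_{w'}(M)\big)\to\delta_{ww'}$ in probability. If exactly one word is empty, or their last letters differ, this is Lemma 2.4. If both end in $i$, the middle factor $P_j^i(M_i)^TP_{j'}^i(M_i)$ is $\delta_{jj'}I$ plus a polynomial whose normalized trace tends to zero. The second part contributes zero in the limit, by Lemma 2.4. Induction on the number of runs proves the claim.

Let $h_0,\dots,h_{q+1}$ be independent uniform unit vectors, independent of $M$. For a fixed matrix $Z$, the variable $\langle h_a,Zh_b\rangle-\delta_{ab}\operatorname{tr}Z$ has mean zero and variance $O(\|Z\|^2/d)$. Consequently,
$$\text{the Gram matrix of }\{Q_w(M)h_a:|w|\le n,\ 0\le a\le q+1\}\text{ tends to }I\text{ in probability.}\tag{3.9}$$

(i) Use the representation of Lemma 2.2, with $h_0=x^\circ$. We may generate the image under $O^T$ of the $a$th new direction by projecting $h_a$ onto $(O^TV)^\perp$ and normalizing. By induction on the rounds, $O^T\hat x$ lies in the span of
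$$X_w(M^\circ)h_0\quad(\emptyset\ne w\in\mathcal L(\sigma)),\qquad X_w(M^\circ)h_a\quad(|w|\le n,\ a\ge1).$$
Hence
$$O^T(x^*-\hat x)=\sum_{w\in\mathcal L(\sigma)}\gamma_wQ_w(M^\circ)h_0+\sum_{a\ge1}\sum_{|w|\le n}\gamma_{w,a}Q_w(M^\circ)h_a,$$
with $\sum_w\gamma_wQ_w(0)=1$. The Cauchy–Schwarz inequality gives $\sum_w\gamma_w^2\ge1/D(\sigma)$. Now apply (3.9) to $M^\circ$. It controls all coefficients and all schedules simultaneously.

(ii) We have $M_ix^*=-A_i0$ and $M_iv=A_iv-A_i0$. Following $\sigma$, a method can therefore compute $X_w(M)x^*$ for every nonempty $w\in\mathcal L(\sigma)$. The point
$$\hat x=x^*-\frac1{D(\sigma)}\sum_{w\in\mathcal L(\sigma)}Q_w(0)Q_w(M)x^*$$
is a fixed combination of these vectors, because the constant term cancels. Apply (3.9) with $h_0=x^*$. □

Let $\nu_i$ be the limiting distribution of the singular values of $B_i$. We call $r_i=1-\nu_i(\{0\})$ its *limiting relative rank*.

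**Corollary 3.11.** *Let Assumption 3.9 hold, and let $\sigma_n$ consist of $n$ rounds that each contain all $N$ operators. The optimal limiting error $1/D(\sigma_n)$ is $O(z^n)$ for some $z\in(0,1)$ if and only if*
$$r_1+\dots+r_N>1.$$

*Proof.* Put $K_i(z)=\sum_{j\ge0}\kappa_j^iz^j$. The Cauchy–Schwarz inequality gives
$$1/K_i(1)=\inf\{\langle P,P\rangle_i:P(0)=1\}.$$
We first show that this infimum equals $1-r_i$. Write $B=B_i$, and let $\Pi$ be the spectral projection of $B^TB$ for $[0,\eta^2]$.

If $P(0)=1$, then $\|P(B)v-v\|=O(\eta)\|v\|$ on the range of $\Pi$, uniformly in $d$. Letting $d\to\infty$ and then $\eta\to0$ gives $\langle P,P\rangle_i\ge\nu_i(\{0\})$.

For the reverse inequality, choose $\lambda>0$ with $\lambda\|B\|\le\frac12$ for all $d$, and put $T=I-\lambda B+\lambda^2B^2$. With $y=v-\lambda Bv$, monotonicity gives
$$\|Tv\|^2\le\|v\|^2+\lambda^2\big(\|By-Bv\|^2-\|Bv\|^2\big)\le\|v\|^2-\tfrac34\lambda^2\|Bv\|^2.$$
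Thus $\|T\|\le1$, and the numbers $\lim_d\operatorname{tr}\big((BT^j)^TBT^j\big)$ are summable in $j$. Moreover,
$$\operatorname{tr}\big((T^j)^TT^j\big)\le\operatorname{tr}\Pi+\eta^{-2}\operatorname{tr}\big((BT^j)^TBT^j\big).$$
Let $d\to\infty$, then $j\to\infty$, and then $\eta\to0$. We conclude that $r_i=1-1/K_i(1)$.

Suppose that $\sum_ir_i\le1$. Assumption 3.9(c) gives $r_i>0$, and $N\ge2$ then gives $r_i<1$. So $1<K_i(1)<\infty$. For any $z\in(0,1)$, the numbers $\pi_i=1-1/K_i(z)$ therefore satisfy $\sum_i\pi_i<1$.

Let $Z$ be the sum of $\kappa(w)z^{|w|}$ over $|w|\le n$, and let $Z_i$ be the part from words ending in $i$. Removing the last run shows that $Z_i\le(Z-Z_i)(K_i(z)-1)$, that is, $Z_i\le\pi_iZ$. Since $Z=1+\sum_iZ_i$,
$$z^nD(\sigma_n)\le Z\le\Big(1-\sum_i\pi_i\Big)^{-1}.$$
This holds for every $z<1$, which excludes geometric decay.

Suppose now that $\sum_ir_i>1$. Choose $m$ and $z\in(0,1)$ so that the numbers $\pi_i=1-\big(\sum_{j\le m}\kappa_j^iz^j\big)^{-1}$ have sum at least $1$. Let $Y_i(n)$ be the sum of $\kappa(w)$ over the words of length at most $n$ that do not end in $i$. We claim that
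$$Y_i(n)\ge(1-\pi_i)z^{m-n}.$$
For $n<m$, the empty word suffices. For $n\ge m$, induction gives
$$Y_i(n)\ge\sum_{a\ne i}\sum_{j=1}^m\kappa_j^aY_a(n-j)\ge z^{m-n}\sum_{a\ne i}\pi_a\ge(1-\pi_i)z^{m-n}.$$
Since $\pi_i<1$ and $D(\sigma_n)\ge Y_i(n)$, the proof is complete. □

## 4. Numerical examples

The values in this section come from the formulas above, without simulation.

**Example 4.1.** Under Assumption 3.1, Table 1 lists the reciprocal of the optimal limiting squared error after $2k$ rounds.

TABLE 1. Optimal values in the Gaussian model.

| $N$ | $p$ | $D_1$ | $D_2$ | $D_3$ | $D_4$ | $D_5$ | $\tau$ |
|---|---|---|---|---|---|---|---|
| 2 | 1 | 2 | 4 | 7 | 12 | 20 | $(1+\sqrt5)/2$ |
| 2 | 2 | 3 | 7 | 15 | 31 | 63 | $2$ |
| 3 | 1 | 2 | 4 | 8 | 15 | 28 | $1.839\ldots$ |
| 3 | 2 | 3 | 8 | 20 | 49 | 119 | $1+\sqrt2$ |
| 3 | 3 | 4 | 13 | 40 | 121 | 364 | $3$ |

For $N=2$ and $p=1$, the number $D_k+1$ is the $(k+3)$rd Fibonacci number. For $p=N$, we have $D_k=(N^{k+1}-1)/(N-1)$.

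**Example 4.2.** In the same model, suppose that evaluations are counted instead of rounds, in the range of Corollary 3.7(i). Any method with $2k$ evaluations can be run as a $(2k,1,2k)$-method. The best asymptotic factor by which two evaluations reduce the squared error is therefore $\tau(N,1)$. It increases from the golden ratio to $2$ as $N$ grows.

A method that evaluates all $N$ operators in every round achieves at most $N^{1/N}\le3^{1/3}<1.45$ per pair of evaluations. It is thus less efficient per evaluation than Algorithm 1 run with $p=1$ on only two of the operators.

**Example 4.3.** Consider the common minimization of convex quadratics $\frac12\langle M_i(x-x^*),x-x^*\rangle$ under Assumption 3.9. Let the limiting eigenvalue density of each $B_i$ be the Marchenko–Pastur density $\frac1{2\pi}\sqrt{(4-t)/t}$ on $(0,4)$.

The orthonormal polynomials are $\mathsf U_{2j}(\sqrt t/2)$, where $\mathsf U_m$ is the Chebyshev polynomial of the second kind. Hence $\kappa_j^i=1$, and $D(\sigma)$ is the number of words in $\mathcal L(\sigma)$. Classifying words by their last letter gives the recursion of Lemma 2.5(i) with equality. So the cyclic schedule is optimal, and the least limiting squared error after $n$ rounds is $1/D_n$. A schedule that uses only one of the functions gives $1/(n+1)$.

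## 5. Conclusion

For unconstrained problems with independent Gaussian skew linear parts, we found the optimal exponent of convergence for every number of operators and processors, as long as $o(d)$ evaluations are made. An inertial method with the same two evaluations per operator as (1.1) attains it. With $N$ processors it reduces the squared error by an asymptotic factor $N$ per iteration. Under the conditions of Theorem 3.8, the factor for (1.1) is at most $9/4$.

For independently rotated monotone matrices with nondegenerate limit laws, we found the optimal limiting error of every fixed schedule. In the fully parallel case, geometric decay of this error depends only on the limiting relative ranks. Our results do not cover active constraints or nonlinear operators.
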